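# Composite-convex representations of subsmooth functions and families

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng and Ng showed that a family $\phi_y=\psi(g(\cdot),y)$, with $g$ a $C^1$ map into a Banach space $W$ and $\psi$ continuous and convex in its first variable, is subsmooth. We ask for which $W$ the converse holds locally, for locally Lipschitz data that are subsmooth around a point. For families on $\mathbb R^n$ it holds exactly when $W$ is not superreflexive. For families on $\mathbb R^n$ with a prescribed modulus and $W=\ell_2$, it holds exactly under the Dini condition. For a single function on $\mathbb R^n$, and in particular for the supremum of a family, it holds for every infinite dimensional $W$, whatever the modulus. By contrast, every infinite dimensional Banach space carries a Lipschitz subsmooth function for which no superreflexive $W$ can be used.

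**Keywords** Subsmoothness · Composite-convex family · Semi-infinite optimization · Superreflexivity · Dini condition

**Mathematics Subject Classification** 49J52 · 90C34 · 46B20 · 26B25

## 1 Introduction

A standard way to combine smoothness and convexity in the problem
$$\min f(x)\quad\text{subject to }\ \phi_y(x)\le 0\ \ \forall y\in Y\ \text{ and }\ x\in A \tag{OP}$$
is to assume that the constraints are composite-convex:
$$\phi_y(x)=\psi(g(x),y). \tag{1.1}$$
Here $g$ is one smooth map into a Banach space $W$, and $\psi$ is continuous and convex in its first variable. Zheng and Ng [21] replaced (1.1) by an intrinsic condition, subsmoothness of the family, under which they studied sharp and weak sharp minima. Their Proposition 3.3 shows that (1.1) implies subsmoothness, whatever $W$ is.

We ask which spaces $W$ produce *all* subsmooth families in this way. Since (OP) depends on the family only through
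$$\Phi(x):=\max\{\phi_y(x):y\in Y\},$$
we also ask which spaces produce all the functions $\Phi$. The two answers are quite different.

The following conventions are used:

- $X$ and $W$ are real Banach spaces, $B_X$ is the closed unit ball, and $B(x,r)$ and $\bar B(x,r)$ are the open and closed balls;
- $\mathbb R^n$ ($n\ge1$) has the Euclidean norm, and smooth means continuously Fréchet differentiable;
- a *family* $\{\phi_y:y\in Y\}$ has a nonempty compact index space, and $(x,y)\mapsto\phi_y(x)$ is real-valued and continuous;
- a function is regarded as a family with one member, and needs to be given only near the point considered.

Some choices of $W$ come from known results. A locally Lipschitz subsmooth function on an open subset of $\mathbb R^n$ is lower-$C^1$ (Spingarn [20]; see also [2,7]). This is a representation (1.1) with $W=C(T)$ for a compact $T$ and with $\psi$ the maximum. Duda and Zajíček [9] represented semiconvex functions on superreflexive spaces as suprema of smooth functions. For lower-$C^2$ functions, Rockafellar's decomposition [17] allows $W=\mathbb R^{n+1}$, and the classes between lower-$C^1$ and lower-$C^2$ are described in [8]. Finite dimensional $W$ leads to amenability [13,18], which is not our subject. For arbitrary subsmooth data, the representations just mentioned lead to spaces with a supremum norm. We know of no earlier result that replaces these by a Hilbert space, or that identifies the spaces which can be used for families.

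Our results are local, and concern locally Lipschitz data that are subsmooth around a point. In Sect. 3 we prove that all such families on $\mathbb R^n$ have the form (1.1) if and only if $W$ is **not superreflexive**. If a modulus of subsmoothness $\omega$ is prescribed and $W$ is an infinite dimensional UMD space, such as $\ell_2$, the exact criterion is the Dini condition
$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty. \tag{D}$$
In Sect. 4 we show that on any infinite dimensional $X$ these obstructions already occur for a single function.

Section 5 contains the main result. For $X=\mathbb R^n$ and **every infinite dimensional** $W$, one has locally
$$\Phi=\psi\circ g$$
with $g:\mathbb R^n\to W$ smooth and $\psi$ convex and Lipschitz. No condition on the modulus is needed. In particular, every lower-$C^1$ function on $\mathbb R^n$ is locally a convex function of a smooth map into Hilbert space. Thus the constraints of a subsmooth semi-infinite problem can always be put in Hilbertian composite-convex form after aggregation, although this may be impossible for the family itself.

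Superreflexivity is also linked to convex functions in [5,9]. There it is a helpful property of the domain. Here it is a property of the intermediate space, and it is the obstruction.

## 2 Preliminaries

The symbols $f^\circ$ and $\partial f$ denote the Clarke directional derivative and subdifferential [6]. According to [21, Definition 3.1], a family is *subsmooth at* $a$ if each $\varepsilon>0$ admits $r>0$ such that
$$\langle u^*,x-u\rangle\le\phi_y(x)-\phi_y(u)+\varepsilon\|x-u\| \tag{2.1}$$
for all $x,u\in B(a,r)$, $y\in Y$ and $u^*\in\partial\phi_y(u)$. It is *subsmooth around* $a$ if it is subsmooth at all points near $a$. It is *locally Lipschitz at* $a$ if its members have a common Lipschitz constant on a ball about $a$ (cf. [21, Lemma 3.2]).

A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We call a family *$\omega$-subsmooth around* $a$ if it is locally Lipschitz at $a$ and, for some $r>0$, satisfies (2.1) with $\omega(\|x-u\|)$ in place of $\varepsilon$. Such a family is subsmooth around $a$.

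Conversely, let a family on $\mathbb R^n$ be subsmooth around $a$ and locally Lipschitz at $a$. Fix a small closed ball about $a$. Let $\omega_0(t)$ be the least $\varepsilon\ge0$ for which (2.1) holds for all pairs in this ball with $\|x-u\|\le t$. Then $\omega_0$ is bounded, and $\omega_0(t)\to0$ as $t\to0$ by compactness. Its least concave majorant $\omega$ is therefore a modulus, and the family is $\omega$-subsmooth around $a$.

**Definition 2.1** A family *factors through $W$ at $a$* if there are an open neighborhood $O$ of $a$, a smooth $g:O\to W$ and a continuous $\psi:W\times Y\to\mathbb R$, convex in its first variable, such that (1.1) holds on $O\times Y$.

In all our positive results, $g$ will be smooth on the whole of $X$ and the functions $\psi(\cdot,y)$ will have a common Lipschitz constant.

Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. Closed finite codimensional subspaces of a nonsuperreflexive space are nonsuperreflexive. The UMD spaces [10] include Hilbert spaces and $L^p$ for $1<p<\infty$. The next two lemmas collect the classical results that we use.

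**Lemma 2.1** *Let $W$ be a Banach space.*

(i) (Dvoretzky; see [3]) *If $\dim W=\infty$, then for every $m$ there is a linear $T:\mathbb R^m\to W$ with $\|x\|\le\|Tx\|\le2\|x\|$.*

(ii) (James [11]) *If $W$ is not superreflexive, then for every $N$ there are $e_0,\dots,e_N\in B_W$ and $e_0^*,\dots,e_N^*\in B_{W^*}$ such that $\langle e_k^*,e_i\rangle$ equals $1/2$ for $k\le i$ and $0$ for $k>i$.*

(iii) (Pisier [15]) *If $W$ is superreflexive, there are $q\in[2,\infty)$ and $C$ such that every $W$-valued martingale satisfies*
$$\sum_k\mathbb E\|M_{k+1}-M_k\|^q\le C\sup_k\mathbb E\|M_k\|^q.$$

(iv) (Burkholder [4]; see [10, Sect. 5.1]) *If $W$ is UMD, the operators $G\mapsto\int_{\varepsilon<|t|<r}G(\cdot+t)\,dt/t$ are bounded on $L^2(\mathbb R;W)$, uniformly in $0<\varepsilon<r$.*

**Lemma 2.2** (i) (Kirszbraun; see [3]) *A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ extends to $\mathbb R^n$ with the same constant.*

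(ii) (John [12]) *A convex body in $\mathbb R^k$ contains an ellipsoid whose dilation by the factor $k$ about its center contains the body.*

## 3 Factorization for a function family

We first reduce factorization to the construction of supporting functions.

**Lemma 3.1** *Suppose that $X=\mathbb R^n$ or that $Y$ is a singleton. Let $U$ be a closed ball about $a$, let $g:X\to W$ be smooth and bounded on $U$, and let $L>0$. Suppose that for each $(u,y)\in U\times Y$ some $v\in LB_{W^*}$ satisfies*
$$\langle v,g(x)-g(u)\rangle\le\phi_y(x)-\phi_y(u)\quad\forall x\in U. \tag{3.1}$$
*Then the family factors through $W$ at $a$.*

*Proof* By (3.1), each $\phi_y$ is bounded below on $U$. Put
$$\psi(w,y):=\sup_{v\in LB_{W^*}}\ \inf_{x\in U}\big(\phi_y(x)+\langle v,w-g(x)\rangle\big).$$
For $u\in U$, the choice $x=u$ gives $\psi(g(u),y)\le\phi_y(u)$, and (3.1) gives the reverse inequality. Thus $\psi(\cdot,y)$ is a supremum of $L$-Lipschitz affine functions that is finite at one point, so it is convex and $L$-Lipschitz. Moreover,
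$$|\psi(w,y')-\psi(w,y)|\le\sup_U|\phi_{y'}-\phi_y|.$$
When $U$ is compact, the right side tends to $0$ as $y'\to y$. Hence $\psi$ is continuous in both cases. □

The supporting functions will be sums of series. To measure their terms, consider a collection $(K_i)_{i\in I}$ of real functions on a set $E\subset\mathbb R^n$, where $I$ is any set. A *representation with constant $c$* in a normed space $F$ consists of a $c$-Lipschitz map $h:E\to F$ and functionals $v_i\in B_{F^*}$ such that every $K_i-\langle v_i,h(\cdot)\rangle$ is constant. It is *smooth* if $E=\mathbb R^n$ and $h$ is smooth.

**Definition 3.1** The collection has *(smooth) Euclidean bound $c$* if it has a (smooth) representation with constant $c$ in some $\mathbb R^m$. It has *$W$-bound $c$* if every closed finite codimensional subspace of $W$ contains a finite dimensional subspace in which it has a smooth representation with constant $c$.

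The Euclidean bound is a version of the norm of factorization through Hilbert space [16]. It obeys the following rules, as does the smooth Euclidean bound.

- **(E1)** If $(K_i)$ and $(K_i')$ have bounds $c,c'>0$, then $(K_i\pm K_i')$ has bound $c+c'$.
- **(E2)** A union of $M$ collections with bound $c$ has bound $c\sqrt M$.
- **(E3)** A collection of linear functions of norm at most $c$ has bound $c$.

For (E1), put $\lambda=c/(c+c')$ and use the map $(h/\sqrt\lambda,\,h'/\sqrt{1-\lambda})$ with the vectors $(\sqrt\lambda\,v_i,\,\pm\sqrt{1-\lambda}\,v_i')$. For (E2), take the orthogonal sum of the maps. For (E3), take $h(x)=cx$. By Lemma 2.1(i), we also have:

- **(E4)** If $\dim W=\infty$, a collection with smooth Euclidean bound $c$ has $W$-bound $2c$.

**Lemma 3.2** *For $j\ge1$, let $(K_{j,i})_{i\in I}$ have $W$-bound $c_j>0$, where $\sum_j\sqrt{c_j}<\infty$. Then there are a smooth $g:\mathbb R^n\to W$ and a bounded collection $(v_i)_{i\in I}$ in $W^*$ such that*
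$$\sum_j\big(K_{j,i}(x)-K_{j,i}(u)\big)=\langle v_i,g(x)-g(u)\rangle\quad\forall x,u\in\mathbb R^n,\ i\in I.$$

*Proof* We follow Mazur's construction of basic sequences. Let $W_1=W$. Given $W_j$, choose a smooth representation $(h_j,v_{j,i})$ of $(K_{j,i})_i$, with constant $c_j$, in a finite dimensional $F_j\subset W_j$. Choose finitely many functionals in $B_{W^*}$ whose maximum at each $s\in F_1+\dots+F_j$ is at least $\|s\|/2$. Let $W_{j+1}$ be the intersection of their kernels with $W_j$.

If $w=\sum w_j$ is a finite sum with $w_j\in F_j$, its partial sums have norm at most $2\|w\|$. Hence $\|w_j\|\le4\|w\|$. The formula
$$\langle v_i,w\rangle:=\sum_j\sqrt{c_j}\,\langle v_{j,i},w_j\rangle$$
therefore defines a functional of norm at most $4\sum_j\sqrt{c_j}$, which we extend to $W$ with the same norm. Put $g:=\sum_jc_j^{-1/2}(h_j-h_j(0))$. The series of derivatives converges uniformly, so $g$ is smooth. The required identity follows from the continuity of $v_i$. □

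All our negative results rest on the next lemma.

**Lemma 3.3** *Let $\omega$ be a modulus, let $r,L>0$, and let $\gamma$ be a smooth $W$-valued map on a neighborhood of $[-2r,2r]$. Suppose that for each $y$ in a dense subset of $[-r,r]$ there is $v_y\in LB_{W^*}$ with*
$$\langle v_y,\gamma(y+t)-\gamma(y)\rangle\ge|t|\,\omega(|t|)\quad\forall t\in[-r,r]. \tag{3.2}$$

(i) *If $W$ is superreflexive, then $\sum_k\omega(2^{-k}r)^q<\infty$ for some $q\in[2,\infty)$.*

(ii) *If $W$ is UMD, then $\omega$ satisfies* (D).

*Proof* Let $\Delta(y,t):=\gamma(y+t)+\gamma(y-t)-2\gamma(y)$. Adding (3.2) for $t$ and $-t$ gives $\langle v_y,\Delta(y,t)\rangle\ge2t\omega(t)$ for $0<t\le r$. Hence, for $t,\varepsilon\in(0,r]$,
$$2t\omega(t)\le L\|\Delta(y,t)\|,\qquad 2\int_\varepsilon^r\frac{\omega(s)}s\,ds\le L\Big\|\int_\varepsilon^r\frac{\Delta(y,s)}{s^2}\,ds\Big\|. \tag{3.3}$$
By continuity, both inequalities hold for all $y\in[-r,r]$.

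(i) Divide $[-r,r]$ into $2^k$ equal intervals, and let $M_k$ equal the average of $\gamma'$ on each of them. This is a bounded martingale. On an interval with midpoint $y$ and half-length $t=2^{-k}r$, we have $M_{k+1}-M_k=\pm\Delta(y,t)/(2t)$. Thus $\|M_{k+1}-M_k\|\ge\omega(2^{-k}r)/L$ almost everywhere, and Lemma 2.1(iii) applies.

(ii) Let $G=\gamma'$ on $[-2r,2r]$ and $G=0$ elsewhere. Integration by parts gives
$$\int_\varepsilon^r\frac{\Delta(y,s)}{s^2}\,ds=\frac{\Delta(y,\varepsilon)}\varepsilon-\frac{\Delta(y,r)}r+\int_{\varepsilon<|s|<r}\frac{G(y+s)}s\,ds.$$
Each of the first two terms has norm at most $2\|G\|_\infty$. By Lemma 2.1(iv), the third is bounded in $L^2([-r,r];W)$ independently of $\varepsilon$. Taking $L^2$ norms in (3.3) and letting $\varepsilon\to0$ yields (D). □

Let $\omega_*$ be the least concave majorant of the function that equals $1/\log\log(e^e+1/t)$ for $t>0$ and vanishes at $0$. It is a modulus, and $\sum_k\omega_*(2^{-k}r)^q=\infty$ for all $r,q>0$.

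For any modulus $\omega$, put $\Omega(t):=\frac12\int_0^{|t|}\omega(s)\,ds$. Since $\omega$ is concave and nondecreasing,
$$|\Omega'(s)-\Omega'(t)|\le\omega(|s-t|),\qquad\Omega(t)\ge\tfrac14|t|\,\omega(|t|). \tag{3.4}$$
Consequently the family
$$\phi_y(x):=-\Omega(x_1-y),\qquad x\in\mathbb R^n,\ y\in[-1,1], \tag{3.5}$$
is $\omega$-subsmooth around $0$. Its members are even smooth, with jointly continuous derivatives.

**Proposition 3.1** *For $\omega=\omega_*$, the family* (3.5) *factors through no superreflexive space at $0$. If $\omega$ violates* (D), *it factors through no UMD space at $0$.*

*Proof* Suppose that (1.1) holds near $0$. The function $\psi$ is bounded near $(g(0),0)$. By convexity, the functions $\psi(\cdot,y)$ with small $|y|$ have a common Lipschitz constant near $g(0)$. Put $\gamma(t)=g(t,0,\dots,0)$. For a small $r$ and $|y|\le r$, the subgradients $v$ of $\psi(\cdot,y)$ at $\gamma(y)$ are uniformly bounded, and
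$$\langle v,\gamma(y+t)-\gamma(y)\rangle\le-\Omega(t)\quad\forall t\in[-r,r].$$
By (3.4), $v_y=-4v$ satisfies (3.2). Both assertions now follow from Lemma 3.3. □

**Theorem 3.1** *For a Banach space $W$ and any fixed $n\ge1$, the following are equivalent.*

(i) *$W$ is not superreflexive.*

(ii) *Every family on $\mathbb R^n$ that is subsmooth around $0$ and locally Lipschitz at $0$ factors through $W$ at $0$.*

(iii) *The family* (3.5) *with $\omega=\omega_*$ factors through $W$ at $0$.*

*Proof* The implication (ii)⇒(iii) is clear, and (iii)⇒(i) follows from Proposition 3.1. Assume (i).

Given $N\ge1$, let $t_i=i/N-1/2$ for $0\le i\le N$. Let $\beta_i$ be the continuous function that equals $1$ at $t_i$ and $0$ at the other nodes, is affine between consecutive nodes, and is constant on each of the two remaining half-lines. Then $\beta_i\ge0$ and $\sum_i\beta_i=1$. For $s\in[-\frac12,\frac12]$, choose $k\le N-1$ with $s\in[t_k,t_{k+1}]$ and put
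$$\kappa_{N,s}(t):=\int_s^t\Big(\sum_{i\ge k+2}\beta_i-\sum_{i\le k-1}\beta_i\Big).$$
The integrand is nonnegative to the right of $s$ and nonpositive to the left. It has absolute value $1$ at the points of $[-\frac12,\frac12]$ at distance at least $2/N$ from $s$. Hence
$$\kappa_{N,s}(t)\ge\max\{0,\ |t-s|-2/N\}\quad\forall s,t\in[-\tfrac12,\tfrac12]. \tag{3.6}$$

The collection $(\kappa_{N,s})_s$ has $W$-bound $6$. Indeed, apply Lemma 2.1(ii) in any closed finite codimensional subspace of $W$, set $e_{N+1}^*=0$, and take
$$h(t)=6\int_0^t\sum_i\beta_i e_i,\qquad v_s=\tfrac13(e_{k+2}^*+e_k^*-e_0^*).$$
Then $6\langle v_s,e_i\rangle$ equals $-1$ for $i<k$, $0$ for $i=k,k+1$, and $1$ for $i\ge k+2$, as required.

Now take a family as in (ii). It is $\omega$-subsmooth around $0$ for some modulus $\omega$. Let $U$ be a sufficiently small closed ball about $0$, of radius at most $1/2$. Choose $C>0$ and $1=s_0>s_1>\dots\to0$ with $\omega(s_j)\le C4^{-j}$, and integers $N_j\ge4n/s_{j+1}$. For $u\in U$, $j\ge0$ and $1\le l\le n$, put
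$$K_{j,l,u}(x):=2C4^{-j}\kappa_{N_j,u_l}(x_l).$$
These functions vanish at $u$ and are nonnegative on $U$. The collection $(K_{j,l,u})_u$ has $W$-bound $12C4^{-j}$. If $x\in U$ and $s_{j+1}<\|x-u\|\le s_j$, then (3.6) gives
$$\sum_lK_{j,l,u}(x)\ge2C4^{-j}\big(\|x-u\|-2n/N_j\big)\ge\omega(\|x-u\|)\|x-u\|.$$
Choosing $p(u,y)\in\partial\phi_y(u)$, we obtain
$$\langle p(u,y),x-u\rangle-\sum_{j,l}K_{j,l,u}(x)\le\phi_y(x)-\phi_y(u)\quad\forall x,u\in U,\ y\in Y. \tag{3.7}$$
The vectors $p(u,y)$ are bounded, so the corresponding linear functions have a finite $W$-bound by (E3) and (E4). Lemma 3.2 with $I=U\times Y$ turns (3.7) into (3.1). Lemma 3.1 gives (ii). □

For a prescribed modulus we have the following exact criterion.

**Theorem 3.2** *Let $\omega$ be a modulus and $n\ge1$. If* (D) *holds, every family on $\mathbb R^n$ that is $\omega$-subsmooth around $0$ factors at $0$ through every infinite dimensional Banach space. If* (D) *fails, one such family factors at $0$ through no UMD space.*

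*Proof* The second assertion follows from Proposition 3.1. Assume (D), which is equivalent to $\sum_j\omega(2^{-j})<\infty$, and take $U$ as in the preceding proof. For $j\ge0$ put
$$S_{j,u}(x):=2^{-j}\sum_{l=1}^n\big(1-\cos(2^j(x_l-u_l))\big).$$
These functions are nonnegative and vanish at $u$. The map $x\mapsto\sqrt n\,2^{-j}(\cos2^jx_l,\sin2^jx_l)_{l\le n}$ shows that $(S_{j,u})_u$ has smooth Euclidean bound $\sqrt n$.

Since $1-\cos s\ge s^2/3$ for $|s|\le1$, we have $S_{j,u}(x)\ge\|x-u\|/6$ whenever $2^{-j-1}<\|x-u\|\le2^{-j}$. Thus (3.7) holds with the series $\sum_j6\omega(2^{-j})S_{j,u}(x)$. By (E1), this series can be grouped into finite consecutive blocks, the $k$th of which has smooth Euclidean bound $C4^{-k}$ for a fixed $C$. Now apply (E4) and Lemmas 3.2 and 3.1. □

## 4 Factorization in infinite optimization

An infinite dimensional space has enough room to give each member of a dense subfamily of (3.5) a direction of its own. The obstructions of Sect. 3 then apply to one function.

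**Theorem 4.1** *Let $X$ be infinite dimensional. For each modulus $\omega$ there is a Lipschitz function $f_\omega$ on $X$, $\omega$-subsmooth around every point, with the following properties.*

(i) *The function $f_{\omega_*}$ factors through no superreflexive space at $0$.*

(ii) *If $\omega$ violates* (D), *then $f_\omega$ factors through no UMD space at $0$.*

*Proof* Take $e_0\in X$ and $e_0^*\in X^*$ of norm one with $\langle e_0^*,e_0\rangle=1$, and a normalized basic sequence $(e_i)_{i\ge1}$ in $\ker e_0^*$. Its coordinate functionals extend to a bounded sequence $(e_i^*)_{i\ge1}$ in $X^*$ vanishing at $e_0$. Let $(y_i)_{i\ge1}$ be dense in $[-1,1]$, and define
$$\varphi_0:=0,\qquad\varphi_i(x):=\langle e_i^*,x\rangle-\Omega(\langle e_0^*,x\rangle-y_i)\ \ (i\ge1),\qquad f=f_\omega:=\sup_{i\ge0}\varphi_i.$$
The $\varphi_i$ have a common Lipschitz constant and $f(0)=0$, so $f$ is Lipschitz. By (3.4) and the mean value theorem,
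$$\varphi_i(z+th)\le(1-t)\varphi_i(z)+t\varphi_i(z+h)+t\,\omega(\|h\|)\|h\|\quad\forall z,h\in X,\ t\in(0,1).$$
This inequality passes to the supremum. Subtracting $f(z)$, dividing by $t$, and letting $z\to u$ and $t\downarrow0$, we get
$$f^\circ(u;h)\le f(u+h)-f(u)+\omega(\|h\|)\|h\|.$$
Thus $f$ is $\omega$-subsmooth around every point. By biorthogonality,
$$f\big((y_i+t)e_0+se_i\big)=\max\{0,\ s-\Omega(t)\}\quad\forall s,t\in\mathbb R,\ i\ge1. \tag{4.1}$$

Suppose that $f=\psi\circ g$ on $B(0,R)$, as in Definition 2.1. After decreasing $R$, we may assume that $\psi$ is $L$-Lipschitz on an open set containing $g(B(0,R))$, and that $\|g'(x)-g'(z)\|\le1/(2L)$ on $B(0,R)$. Choose $r\in(0,1)$ with $2r+\Omega(r)<R$.

Let $|y_i|\le r$ and $u=y_ie_0$. By (4.1), the directional derivative of $\psi$ at $g(u)$ in the direction $g'(u)e_i$ equals $1$. Hence some $v\in\partial\psi(g(u))$ satisfies $\langle v,g'(u)e_i\rangle=1$. Since $\|v\|\le L$, we have $\langle v,g'(z)e_i\rangle\ge1/2$ for all $z\in B(0,R)$. For $|t|\le r$ and $x=(y_i+t)e_0$, it follows that
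$$0=f(x+\Omega(t)e_i)-f(u)\ge\langle v,g(x+\Omega(t)e_i)-g(u)\rangle\ge\langle v,g(x)-g(u)\rangle+\tfrac12\Omega(t).$$
So $\gamma(t)=g(te_0)$ and $v_{y_i}=-8v$ satisfy (3.2). Lemma 3.3 gives (i) and (ii). □

On Hilbert space, part (ii) is sharp.

**Theorem 4.2** *Let $\omega$ be a modulus. Every function on $\ell_2$ that is $\omega$-subsmooth around $0$ factors through $\ell_2$ at $0$ if and only if* (D) *holds.*

*Proof* Necessity follows from Theorem 4.1. For sufficiency we use the Gaussian embedding, which goes back to Schoenberg [19]:
$$\Gamma(x):=e^{-\|x\|^2/2}\big(x^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$
It takes values in the Hilbert sum of the tensor powers of $\ell_2$. It is smooth because the differentiated series converges uniformly on bounded sets. Since $\langle\Gamma(x),\Gamma(u)\rangle=e^{-\|x-u\|^2/2}$, it is $1$-Lipschitz and $\|\Gamma(x)\|=1$.

Put $b_j=\omega(2^{-j})^{1/2}$, so that $\sum_jb_j^2<\infty$. The map
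$$g(x):=\big(x,\ (b_j2^{-j}\Gamma(2^jx))_{j\ge0}\big)$$
takes values in a separable Hilbert space. It is smooth because the derivatives of its truncations converge uniformly.

Let $f$ be $\omega$-subsmooth around $0$, and let $U$ be a small closed ball about $0$ of radius at most $1/2$. For $u\in U$, choose $p\in\partial f(u)$ and put $v=(p,(9b_j\Gamma(2^ju))_j)$. These vectors are bounded, and
$$\langle v,g(x)-g(u)\rangle=\langle p,x-u\rangle-9\sum_j\omega(2^{-j})2^{-j}\big(1-e^{-4^j\|x-u\|^2/2}\big).$$
For $x\in U\setminus\{u\}$, keep only the term with $2^{-j-1}<\|x-u\|\le2^{-j}$. Since $1-e^{-1/8}>1/9$, the right side is at most
$$\langle p,x-u\rangle-\omega(\|x-u\|)\|x-u\|\le f(x)-f(u).$$
Lemma 3.1 applies. □

## 5 Factorization in semi-infinite optimization

We now show that neither obstruction occurs for a single function on $\mathbb R^n$. The constructions above subtract a majorant of $\omega(\|x-u\|)\|x-u\|$ from an affine function. By Lemma 3.3, this cannot be done in Hilbert space without (D), so the supporting functions must be adapted to the function itself.

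We begin with a gluing lemma. Fix a smooth $3$-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\bar B(0,1/2)$ and has support in $B(0,1)$. The *cutoff* of a ball $B(z,\rho)$ is $\chi((\cdot-z)/\rho)$.

**Lemma 5.1** *Let $Z$ be a finite subset of $E\subset\mathbb R^n$. Let $B_z=B(z,\rho_z)$, $z\in Z$, be balls with cutoffs $\chi_z$, such that each point of $E$ lies in at most $N$ of them. For each $z$, let $(D_i)_{i\in I_z}$ have Euclidean bound $c>0$ on $E\cap B_z$, and suppose that each $|D_i|$ is at most $c\rho_z$ at some point of $E\cap B_z$.*

*Then the collection of all $\chi_zD_i$ ($z\in Z$, $i\in I_z$), extended by zero, has Euclidean bound $20\sqrt N\,c$ on $E$. This bound is smooth if $E=\mathbb R^n$ and the given collections are restrictions of collections with smooth Euclidean bound $c$.*

*Proof* Write $D_i=D_i(z)+\langle v_i,h_z\rangle$, where $h_z$ is $c$-Lipschitz, $h_z(z)=0$ and $\|v_i\|\le1$. We have $|D_i(z)|\le2c\rho_z$. Put
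$$\tilde h_z:=(h_z,\,2c\rho_z),\qquad\tilde v_i:=\big(v_i,\,D_i(z)/(2c\rho_z)\big).$$
Then $D_i=\langle\tilde v_i,\tilde h_z\rangle$, $\|\tilde v_i\|\le\sqrt2$, and $\|\tilde h_z\|\le3c\rho_z$ on $E\cap B_z$. Since $\chi_z$ is $(3/\rho_z)$-Lipschitz and vanishes outside $B_z$, the map $\chi_z\tilde h_z$ is $10c$-Lipschitz on $E$.

For any two points of $E$, at most $2N$ of these maps are nonzero at one of the points. Hence $h:=\sqrt2\,(\chi_z\tilde h_z)_{z\in Z}$ is $20\sqrt N\,c$-Lipschitz. It represents $\chi_zD_i$ through the vector $\tilde v_i/\sqrt2$ placed in the $z$th block. If the $h_z$ are smooth, so is $h$. □

The next lemma is the central step. It concerns a function $f$ and a map $p$ satisfying
$$f(x)\ge f(u)+\langle p(u),x-u\rangle-\tau\|x-u\|\quad\forall x,u\in E. \tag{5.1}$$
On an interval, functions with a convexity defect of this type are convex up to a small Lipschitz function (Páles [14]). The lemma is a substitute for that decomposition in several variables.

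The proof is an induction on the dimension of the set of slopes, in the spirit of the stratification of singular points in [1]. Up to a certain radius about $u$, the slopes lie almost in a hyperplane, and the induction hypothesis applies. Beyond that radius they span a simplex of definite thickness, which lets us replace $p(u)$ by a slope from a fixed finite set.

**Lemma 5.2** *For $0\le k\le n$ and $\delta\in(0,\frac12]$ there is $\tau=\tau_k(\delta)\in(0,\delta]$, depending only on $n$, $k$ and $\delta$, with the following property. Let $E\subset\mathbb R^n$ be finite and nonempty, and let $f:E\to\mathbb R$ and $p:E\to\mathbb R^n$ satisfy* (5.1). *Suppose that $p(E)$ has diameter at most $1$ and lies in a $k$-dimensional affine subspace. Then there are functions $\ell_u:E\to\mathbb R$ ($u\in E$) with*
$$\ell_u\le f,\qquad\ell_u(u)=f(u),$$
*such that $(\ell_u-\langle p(u),\cdot\rangle)_{u\in E}$ has Euclidean bound $\delta$.*

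*Proof* Subtracting a linear function from $f$, we may assume that $0\in p(E)\subset B_V$, where $V$ is a $k$-dimensional linear subspace. If $k=0$, then $f$ is $\tau$-Lipschitz, and we take $\tau=\delta$ and $\ell_u=f$.

Let $k\ge1$, and assume the lemma for $k-1$. Put
$$\theta:=\frac{\delta}{102\cdot4^n},\qquad\sigma:=\tfrac12\tau_{k-1}(\theta).$$
Let $Q$ be a finite $(\theta\sigma/k)$-net in $B_V$, whose cardinality $M$ does not depend on $V$. Set $\tau:=\min\{\sigma,\theta/\sqrt M\}$.

Call a nonempty set $S\subset E$ *thin* if $p(S)$ lies within distance $\sigma$ of an affine hyperplane of $V$. Composing $p$ with the orthogonal projection onto that hyperplane does not increase its diameter on $S$, and preserves (5.1) on $S$ with constant $\tau+\sigma\le\tau_{k-1}(\theta)$. The induction hypothesis, (E1) and (E3) therefore show that
$$\text{the conclusion holds on every thin set, with Euclidean bound }\theta+\sigma\le2\theta. \tag{5.2}$$

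We may thus assume that $E$ is not thin. For $u\in E$, let $r(u)$ be the least $t$ for which $E\cap\bar B(u,t)$ is not thin. Then $r(u)>0$ and $E\cap B(u,r(u))$ is thin. The inclusion $\bar B(u,t)\subset\bar B(u',t+\|u-u'\|)$ shows that $r$ is $1$-Lipschitz.

*Step 1: approximate supports on all of $E$.* Fix $u$, and let $P$ be the convex hull of $p(E\cap\bar B(u,r(u)))$. It does not lie within distance $\sigma$ of any hyperplane of $V$. By Lemma 2.2(ii), it contains a closed ball of $V$ of radius $\sigma/k$. Hence we can choose
$$q(u)\in Q\cap\big((1-\theta)p(u)+\theta P\big),$$
and then $\|q(u)-p(u)\|\le\theta$.

Let $u'\in E\cap\bar B(u,r(u))$ and $x\in E$. Applying (5.1) to the pairs $(x,u')$ and $(u',u)$ gives
$$\begin{aligned}f(x)&\ge f(u)+\langle p(u'),x-u\rangle+\langle p(u)-p(u'),u'-u\rangle-\tau\|x-u\|-2\tau r(u)\\&\ge f(u)+\langle p(u'),x-u\rangle-\tau\|x-u\|-2r(u).\end{aligned}$$
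By averaging, the last bound holds with any element of $P$ in place of $p(u')$. Combining it with (5.1), with weights $\theta$ and $1-\theta$, we obtain
$$f(x)\ge f(u)+\langle q(u),x-u\rangle-\tau\|x-u\|-2\theta r(u)\quad\forall x\in E. \tag{5.3}$$

For $q\in Q$, define the $\tau$-Lipschitz function
$$G_q(x):=\min_{x'\in E}\big(f(x')-\langle q,x'\rangle+\tau\|x-x'\|\big),$$
and put $m_u:=\langle q(u),\cdot\rangle+G_{q(u)}$. From the definition and (5.3),
$$m_u\le f\ \text{ on }E,\qquad m_u(u)\ge f(u)-2\theta r(u). \tag{5.4}$$
There are only $M$ functions $G_q$. By (E1)–(E3), the collection $(m_u-\langle p(u),\cdot\rangle)_u$ has Euclidean bound $\theta+\tau\sqrt M\le2\theta$.

*Step 2: a covering of Whitney type.* Let $Z\subset E$ be maximal such that the balls $B(z,r(z)/10)$ are disjoint. Put $\rho_z=r(z)/2$ and $B_z=B(z,\rho_z)$, with cutoff $\chi_z$. By maximality, each $u\in E$ has a point $z=z(u)\in Z$ with
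$$\|u-z\|<\tfrac1{10}\big(r(u)+r(z)\big)\le\tfrac1{10}\big(2r(z)+\|u-z\|\big).$$
It follows that
$$\|u-z\|\le\rho_z/2,\qquad r(u)\le\tfrac52\rho_z. \tag{5.5}$$
If $x\in E\cap B_z$, then $\frac23r(x)<r(z)<2r(x)$. For fixed $x$, the balls $B(z,r(x)/15)$ with $x\in B_z$ are therefore disjoint and contained in $B(x,16r(x)/15)$. Comparing volumes, each point of $E$ lies in at most $16^n$ of the $B_z$.

*Step 3: gluing.* Each $E\cap B_z$ is thin. Let $\ell_u^z$ be the functions on it given by (5.2). For $z=z(u)$, put $D_u:=\ell_u^z-m_u$ on $E\cap B_z$. For fixed $z$, these functions have Euclidean bound $4\theta$ by (E1). By (5.4) and (5.5),
$$0\le D_u(u)\le2\theta r(u)\le5\theta\rho_z.$$

Define $\ell_u:=m_u+\chi_zD_u$, where $z=z(u)$. On $E\cap B_z$ this is a pointwise convex combination of $m_u$ and $\ell_u^z$, and elsewhere it equals $m_u$. Hence $\ell_u\le f$. Since $\chi_z(u)=1$ by (5.5), we have $\ell_u(u)=f(u)$. Finally, by Lemma 5.1 with $c=5\theta$ and $N=16^n$, the collection $(\ell_u-\langle p(u),\cdot\rangle)_u$ has Euclidean bound $2\theta+100\cdot4^n\theta\le\delta$. □

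Because $\tau$ does not depend on $E$, we can pass to a ball and obtain smoothness at the price of an arbitrarily small gap.

**Lemma 5.3** *Let $\delta\in(0,\frac12]$ and $\eta>0$. Suppose that $f$ and $p$ satisfy* (5.1) *on a ball $B\subset\mathbb R^n$, with $\tau=\tau_n(\delta)$ and $\|p\|\le\frac12$. Then there are functions $\ell_u:\mathbb R^n\to\mathbb R$ ($u\in B$) with*
$$\ell_u\le f\ \text{ on }B,\qquad\ell_u(u)\ge f(u)-\eta,$$
*such that $(\ell_u-\langle p(u),\cdot\rangle)_{u\in B}$ has smooth Euclidean bound $2\delta$.*

*Proof* Let $\varepsilon=\eta/6$. The graph of $p$ is totally bounded. So there is a finite $E\subset B$ such that each $u\in B$ has a point $e(u)\in E$ with
$$\|u-e(u)\|\le\varepsilon,\qquad\|p(u)-p(e(u))\|\le\delta.$$
Lemma 5.2 gives supporting functions on $E$ of the form
$$\ell_e^0=\langle p(e),\cdot\rangle+\langle v_e,h(\cdot)\rangle+c_e,$$
where $\|v_e\|\le1$, $c_e\in\mathbb R$ and $h:E\to\mathbb R^m$ is $\delta$-Lipschitz. Extend $h$ to $\mathbb R^n$ by Lemma 2.2(i).

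The extended functions $\ell_e^0$ are $1$-Lipschitz, and so is $f$, by (5.1). Hence $\ell_e^0\le f+2\varepsilon$ on $B$, and $\ell^0_{e(u)}(u)\ge f(u)-2\varepsilon$. Let $\tilde h$ be a mollification of $h$ with $\|\tilde h-h\|\le\varepsilon$ everywhere. It is smooth and $\delta$-Lipschitz. The functions
$$\ell_u:=\langle p(e(u)),\cdot\rangle+\langle v_{e(u)},\tilde h(\cdot)\rangle+c_{e(u)}-3\varepsilon$$
satisfy the two inequalities, and (E1) and (E3) give the bound. □

**Theorem 5.1** *Let $\{\phi_y:y\in Y\}$ be a family on $\mathbb R^n$ that is subsmooth around $a$ and locally Lipschitz at $a$. Let $W$ be any infinite dimensional Banach space. Then there are a smooth $g:\mathbb R^n\to W$ and a Lipschitz convex $\psi:W\to\mathbb R$ such that $\Phi=\psi\circ g$ near $a$.*

*In particular, every function on $\mathbb R^n$ that is subsmooth around $a$ and locally Lipschitz at $a$ factors through $W$ at $a$.*

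*Proof* For $u$ near $a$, choose $y$ with $\phi_y(u)=\Phi(u)$, and choose $p(u)\in\partial\phi_y(u)$. After multiplying the family by a positive constant, we have a modulus $\omega$ and a radius $\rho_1$ such that, for $x,u\in B(a,\rho_1)$,
$$\|p(u)\|\le\tfrac12,\qquad\Phi(x)\ge\Phi(u)+\langle p(u),x-u\rangle-\omega(\|x-u\|)\|x-u\|.$$
Put $\delta_j=4^{-j}$. Decreasing $\rho_1$ if necessary, choose radii $\rho_j>0$ with
$$\rho_{j+1}\le\rho_j/8,\qquad\omega(2\rho_j)\le\tau_n(\delta_j)\qquad(j\ge1).$$

Let $U=\bar B(a,\rho_1/4)$ and $Z_1=\{a\}$. For $j\ge2$, let $Z_j$ be a maximal subset of $U$ with mutual distances greater than $\rho_j/4$. Comparing volumes, each point of $\mathbb R^n$ lies in at most $9^n$ of the balls $B(z,\rho_j)$ with $z\in Z_j$. All these balls are contained in $B(a,\rho_1)$.

For $u\in U$, choose $z_j(u)\in Z_j$ with $\|u-z_j(u)\|\le\rho_j/4$. Write $B_{j,u}=B(z_j(u),\rho_j)$, with cutoff $\chi_{j,u}$. Since $\frac14\rho_j+\frac54\rho_{j+1}<\frac12\rho_j$, we have
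$$\chi_{j,u}=1\ \text{ on }B_{j+1,u}. \tag{5.6}$$

Apply Lemma 5.3 to $\Phi$ once on each ball $B(z,\rho_j)$, $z\in Z_j$, with $\delta=\delta_j$ and $\eta=\delta_j\rho_{j+1}$. Let $\ell_{j,u}$ be the function that it attaches to $u$ on the ball $B_{j,u}$. Put
$$K_{1,u}:=\ell_{1,u},\qquad K_{j,u}:=\chi_{j,u}\,(\ell_{j,u}-\ell_{j-1,u})\quad(j\ge2).$$

We first estimate these collections. The collection $(K_{1,u})_u$ has smooth Euclidean bound $\frac12+2\delta_1=1$. Fix $j\ge2$ and $z\in Z_j$, and consider the points $u$ with $z_j(u)=z$. By (5.6), $z\in B_{j-1,u}$, so $z_{j-1}(u)$ takes at most $9^n$ values. The terms $\langle p(u),\cdot\rangle$ cancel in $\ell_{j,u}-\ell_{j-1,u}$. By (E1) and (E2), these differences have smooth Euclidean bound
$$2\delta_j+2\cdot3^n\delta_{j-1}\le3^{n+1}\delta_{j-1}.$$
Moreover, $|\ell_{j,u}(u)-\ell_{j-1,u}(u)|\le\delta_{j-1}\rho_j$. By Lemma 5.1, $(K_{j,u})_{u\in U}$ has smooth Euclidean bound $60\cdot9^n\delta_{j-1}$.

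These bounds decay geometrically. By (E4) and Lemma 3.2, there are a smooth $g:\mathbb R^n\to W$ and a bounded collection $(v_u)_{u\in U}$ in $W^*$ with
$$\langle v_u,g(x)-g(u)\rangle=\sum_{j\ge1}\big(K_{j,u}(x)-K_{j,u}(u)\big). \tag{5.7}$$

It remains to check that these functions support $\Phi$. On $U$ we have $\chi_{1,u}=1$, and therefore
$$\sum_{j=1}^JK_{j,u}=\sum_{j=1}^{J-1}(\chi_{j,u}-\chi_{j+1,u})\,\ell_{j,u}+\chi_{J,u}\,\ell_{J,u}.$$
By (5.6), the weights on the right are nonnegative, and they sum to $1$. The weight of $\ell_{j,u}$ vanishes outside $B_{j,u}$, and $\ell_{j,u}\le\Phi$ on $B_{j,u}$. Thus the partial sum is at most $\Phi$ on $U$. Its value at $u$ is $\ell_{J,u}(u)$, which tends to $\Phi(u)$ as $J\to\infty$. Hence (5.7) gives
$$\langle v_u,g(x)-g(u)\rangle\le\Phi(x)-\Phi(u)\quad\forall x,u\in U,$$
and Lemma 3.1 supplies $\psi$. □

*Remark* If $\|x\|=\psi(g(x))$ near $0\in\mathbb R^n$, then $g'(0)$ is injective, because $\psi$ is locally Lipschitz. So the spaces $W$ for which Theorem 5.1 holds for all $n$ are exactly the infinite dimensional ones.

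Theorems 4.1 and 5.1 together characterize the semi-infinite setting.

**Corollary 5.1** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is finite dimensional.*

(ii) *Every function on $X$ that is subsmooth around $0$ and locally Lipschitz at $0$ factors through $\ell_2$ at $0$.*

(iii) *Every such function factors at $0$ through some superreflexive space.*

Finally, we return to (OP).

**Corollary 5.2** *Let $X=\mathbb R^n$. Suppose that $f$ and $\{\phi_y:y\in Y\}$ are subsmooth around a feasible point $\bar x$ and locally Lipschitz at $\bar x$. Then there are a smooth $g:\mathbb R^n\to\ell_2$ and Lipschitz convex functions $\psi_0,\psi_1$ on $\ell_2$ such that, near $\bar x$, the problem*
$$\min\psi_0(g(x))\quad\text{subject to }\ \psi_1(g(x))\le0\ \text{ and }\ x\in A$$
*has the same objective, feasible set and constraint residual $\max\{\Phi,0\}$ as* (OP). *In particular, $\bar x$ is a sharp (respectively, weak sharp) minimum of one problem, in the sense of* [21, Sect. 4], *if and only if it is so for the other.*

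*Proof* Apply Theorem 5.1 to $f$ and to $\Phi$ with $W=\ell_2$. Combine the two inner maps into one map with values in $\ell_2\oplus\ell_2\cong\ell_2$. The last assertion holds because both notions depend only on $A$, $f$ and $\max\{\Phi,0\}$ near $\bar x$. □

By Proposition 3.1, the aggregation of the constraints in Corollary 5.2 cannot be dropped, even for $n=1$, $Y=[-1,1]$ and smooth constraints.
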